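\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Nor{\mathcal{N}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\I{\mathrm{I}}
\def\e{\varepsilon}
\def\sh{\mathrm{sh}}
\def\vol{\mathrm{vol}}
\def\card{\mathrm{card}}
\def\1{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{The Number of Clusters in Cross-Entropy Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
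We determine, up to a logarithmic factor, how many clusters cross-entropy clustering (CEC) can produce from data in a given compact set $V\subset\R^N$. If $M$ is the fractional covering number of $V$ by the Gaussian kernel of covariance $\Sigma$, then {\em the largest number of clusters in an optimal partition lies between $cM$ and $CM\min\{N,\ln(eM)\}$}, with absolute constants. This holds for the fixed covariance $\Sigma$, and also for spherical and general Gaussian CEC with covariances bounded below by $\Sigma$.

For fixed covariance and convex $V$ we obtain the bound $(2/e+o(1))M\ln M$, in which the constant is optimal. For data in a ball of Mahalanobis radius $R$ the maximum over all dimensions is $(R^2+O(1))e^{R^2/2-1}$. The $\e$-net bound of Tabor and Spurek grows exponentially with the dimension in this case.
\end{abstract}

\begin{keyword}
clustering \sep cross-entropy \sep entropy-constrained quantization \sep covering numbers
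\end{keyword}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Motivation}

Cross-entropy clustering, introduced by Tabor and Spurek \cite{TS}, charges each point both for the name of its cluster and for its position in that cluster. As a result, the number of clusters is an output of the method. It is natural to ask how large this output can be.

The answer in \cite[Section 4.4]{TS} concerns Gaussians with a fixed covariance $\Sigma$. Two clusters with close means should always be merged. Hence, for data in a bounded convex set $V$, the number of clusters is at most the maximal cardinality of an $\e$-separated subset of $V$, where $\e=\sqrt{4\ln2}$ and distances are Mahalanobis.\footnote{The two-cluster formula in the arXiv version of \cite{TS} omits a factor $1/2$. Restoring it gives $\e=\sqrt{8\ln 2}$, so the stated bound remains valid.} This estimate deteriorates quickly with the dimension: for a ball of radius $R$ in $\R^N$ it is at least $(R/\e)^N$. It also depends on the convex hull of the data, and it does not apply when the clusters choose their own covariances.

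The fixed-covariance cost is also the Lagrangian of entropy-constrained vector quantization \cite{CLG}. In that setting Gy\"orgy, Linder, Chou and Betts \cite{GLCB} proved that optimal codebooks are finite for tails lighter than Gaussian and infinite for heavier tails. Rajkowski \cite{Raj} found the same cost in the large-sample limit of the most probable partition in a Dirichlet process mixture, and showed that for bounded data the number of its clusters stays bounded. These results decide finiteness, but do not give the order of the worst case. Support bounds for the nonparametric maximum likelihood estimator \cite{PW,HSW} concern the mixture likelihood, which is a different objective.

In this paper we find the geometric quantity which governs the number of clusters, and prove bounds in both directions.

\subsection{Main idea}

We replace the $\e$-net by a covering with Gaussian kernels. For a nonempty compact $V\subset\R^N$ put
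\begin{equation}\label{defM}
M(V):=\inf\Big\{\nu(\R^N):\ \int e^{-\|x-y\|_\Sigma^2/2}\,d\nu(y)\ge1\ \text{ for all }x\in V\Big\},
\end{equation}
where $\nu$ runs over nonnegative measures and $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$. This is a functional covering number in the sense of Artstein-Avidan and Slomka \cite{AS}.

Let $K_\F(V)$ be the largest number of clusters in an optimal $\F$-clustering of a probability measure on $V$. Our main result is the following.

\medskip
\noindent{\em There are absolute constants $c,C>0$ such that, in every dimension, for every nonempty compact set $V$ and every Gaussian family $\F$ with smallest covariance $\Sigma$,}
\begin{equation}\label{main}
c\,M(V)\ \le\ K_\F(V)\ \le\ C\,M(V)\min\{N,\ \ln(eM(V))\}.
\end{equation}

Earlier arguments test optimality by merging or splitting cells \cite{TS,GLCB,Raj}. We also use such tests, but apply them to many clusters at once. Opening one new cluster, with points taken from all the old ones, gives a weak-type inequality for the code-length. Integrating it against the measure $\nu$ from \eqref{defM} counts the clusters. For the lower bound we sample data from the solution of the problem dual to \eqref{defM}.

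The logarithm in \eqref{main} is necessary. It arises because groups of clusters with very different masses can occupy the same region without any merge being profitable.

\subsection{Contents of the paper}

The next section recalls the cost of a partition and collects properties of $M(V)$. The third section gives the two optimality tests and a sampling lemma. In the last section we prove \eqref{main} (Theorems \ref{upper} and \ref{lower}) and then study fixed covariance in detail. Taking $\Sigma=\I$ and writing $K$ for $K_{\G_\I}$, we show that:
\begin{itemize}
\item for convex $V$ and $M=M(V)$,
$$K(V)\le \tfrac2e\,M\,\big(\ln M+\ln(\ln M+4)+4\big),$$
and $2/e$ cannot be lowered (Theorem \ref{convex}, Remark \ref{sharp});
\item for a ball $B$ of radius $R$,
$$(R^2-7)e^{R^2/2-1}\le K(B)\le(R^2+4)e^{R^2/2-1},$$
where the upper bound always holds, and the lower one holds for $R^2\ge40$ in high dimension (Theorem \ref{ball});
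\item for large convex bodies, $K(V)$ is of the exact order $N(2\pi)^{-N/2}\vol(V)$ (Theorem \ref{volume}).
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cross-entropy and Gaussian coverings}

\subsection{The cost of a partition}

We follow the notation of \cite{TS}. Thus $\sh(p)=-p\ln p$, $\Nor(m,\Gamma)$ is the normal density, and $\G_\Gamma$ is the set of normal densities with covariance $\Gamma$. The letters $c,C$ denote positive absolute constants.

\begin{definition}
Let $\Sigma$ be positive definite. A {\em Gaussian family with smallest covariance $\Sigma$} is a family $\F=\bigcup_{\Gamma\in\mathcal S}\G_\Gamma$, where $\mathcal S$ is a closed set of symmetric matrices, $\Sigma\in\mathcal S$, and $\Gamma\succeq\Sigma$ for all $\Gamma\in\mathcal S$.
\end{definition}

The main examples are $\G_\Sigma$, the spherical Gaussians with variance at least a given positive number, and all Gaussians with covariance $\Gamma\succeq\Sigma$. Some lower bound on the covariances is needed, since otherwise a finite data set has cost $-\infty$.

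The substitution $x\mapsto\Sigma^{-1/2}x$ changes the cost of all partitions by the same constant. {\em From now on we therefore assume that $\Sigma=\I$.} For $f=\Nor(m,\Gamma)\in\F$ put
$$
d_f(x):=-\ln f(x)-\tfrac N2\ln(2\pi)=\tfrac12\ln\det\Gamma+\tfrac12\|x-m\|_\Gamma^2\ \ge0 .
$$
Let $\mu$ be a Borel probability measure on a compact set. Up to the additive constant $\frac N2\ln(2\pi)$, the cross-entropy of a finite or countable $\mu$-partition $(U_i)$ is
\begin{equation}\label{cost}
\sum_i\Big[\sh(\mu(U_i))+\min_{f\in\F}\int_{U_i}d_f\,d\mu\Big].
\end{equation}
Each minimum is attained, because the best $m$ is the mean of the cell, $\mathcal S$ is closed, and $\det\Gamma\to\infty$ as $\|\Gamma\|\to\infty$ in $\mathcal S$.

A partition is {\em optimal} if it minimizes \eqref{cost}. Its {\em clusters} are its cells of positive measure. By $K_\F(V)$ we denote the supremum of the number of clusters over all optimal partitions of all probability measures on $V$.

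\subsection{The Gaussian covering number}

We write $g(x)=e^{-\|x\|^2/2}$ and $M=M(V)$. Balls $B(y,r)$ are closed. The first observation is an instance of the duality between covering and separation \cite{AS}.

\begin{observation}\label{dual}
The infimum in \eqref{defM} is attained, $1\le M<\infty$, and
$$
M=\max\{\rho(V):\ \rho\text{ is a nonnegative measure on }V,\ g*\rho\le1\text{ on }\R^N\}.
$$
\end{observation}

\begin{proof}
Projecting $y$ onto the convex hull $V'$ of $V$ does not decrease $g(x-y)$ for any $x\in V$. So in both problems only $y\in V'$ matter. The minimax theorem for the continuous positive kernel $g(x-y)$ on the compact set $V\times V'$ gives
$$
\frac1M=\max_{\nu}\min_{x\in V}g*\nu(x)=\min_\rho\max_{y\in V'}g*\rho(y)\in(0,1],
$$
where $\nu$ and $\rho$ are probability measures on $V'$ and $V$, respectively.
\end{proof}

\begin{example}
If $V$ is covered by $n$ balls of radius $r$, then masses $e^{r^2/2}$ at their centers give $M\le ne^{r^2/2}$. In particular $M$ is at most four times the net bound of \cite{TS}, and $M(B(0,R))\le e^{R^2/2}$ in every dimension.

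By Markov's inequality,
\begin{equation}\label{half}
\int_{B(0,\sqrt{2N})}g\ge\tfrac12(2\pi)^{N/2}.
\end{equation}
Taking multiples of the Lebesgue measure for $\rho$ and $\nu$, we get
\begin{equation}\label{volM}
(2\pi)^{-N/2}\vol(V)\le M\le2(2\pi)^{-N/2}\vol\big(V+B(0,\sqrt{2N})\big).
\end{equation}
\end{example}

We will need to truncate the kernel. Put
$$
\Lambda:=\min\{N,\ln(eM)\}\ge1,\qquad g_r:=g\cdot\1_{B(0,r)}.
$$

\begin{lemma}\label{trunc}
Let $r^2=128\Lambda$. There is a measure $\nu'$ of mass at most $2M$ such that $g_r*\nu'\ge1$ on $V$.
\end{lemma}

\begin{proof}
Let $\nu$ be optimal in \eqref{defM}. If $\Lambda=\ln(eM)$, then $(g-g_r)*\nu\le Me^{-r^2/2}\le1/2$, and we take $\nu'=2\nu$.

If $\Lambda=N$, consider
$$
\kappa(u)=2(2\pi)^{-N/2}e^{-\|u\|^2/8}\,\1_{\{\|u\|\ge r/2\}}.
$$
On its support $e^{-\|u\|^2/8}\le e^{-2N}e^{-\|u\|^2/16}$, so $\int\kappa\le2e^{-2N}8^{N/2}\le1$. For $\|x\|>r$ and $\|w\|\le\sqrt{2N}$ we have $r/2\le\|x-w\|\le2\|x\|$, whence $\kappa(x-w)\ge2(2\pi)^{-N/2}g(x)$. By \eqref{half}, $g_r*\kappa(x)\ge g(x)$ for such $x$. Thus $g\le g_r+g_r*\kappa$ everywhere, and we take $\nu'=\nu+\kappa*\nu$.
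\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Many clusters}

\subsection{Opening a new cluster}\label{opening}

Fix an optimal partition $(U_i)$ of a probability measure $\mu$ on $V$. Let $p_i=\mu(U_i)>0$, let $\mu_i$ be $\mu$ conditioned on $U_i$, and let $f_i=\Nor(m_i,\Gamma_i)$ realize the $i$-th minimum in \eqref{cost}. We write $d_i=d_{f_i}$ and define the code-length
$$
\ell(x):=-\ln p_i+d_i(x)\quad\text{for }x\in U_i.
$$
The cost of the partition is $\int\ell\,d\mu$. It is finite, as is seen by comparison with a single cluster.

The reassignment step of Lloyd's algorithm \cite[Section 3.2]{TS} gives
\begin{equation}\label{vor}
\ell(x)\le-\ln p_j+d_j(x)\quad\text{for all $j$ and $\mu$-almost all $x$.}
\end{equation}
Indeed, if this failed for some $j$ on a set of positive measure, moving that set to $U_j$ would lower the expected code-length. By Gibbs' inequality, updating the probabilities afterwards cannot raise it.

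\begin{proposition}\label{weak}
For every $f\in\F$ and $\tau>0$,
$$
\mu\{e^{\ell-d_f}\ge\tau\}\le e/\tau .
$$
\end{proposition}

\begin{proof}
Let $A$ be the set in question, $q=\mu(A)$ and $q_i=\mu(A\cap U_i)$. We may assume that $q>0$. Make $A$ a new cluster coded by $f$, and code $U_i\setminus A$ by $f_i$. Since
$$
\sh(p_i-q_i)\le-(p_i-q_i)\ln p_i+q_i,
$$
the new cost is at most $\int_{\R^N\setminus A}\ell\,d\mu+q+\sh(q)+\int_Ad_f\,d\mu$. By optimality,
$$
q\ln\tau\le\int_A(\ell-d_f)\,d\mu\le q-q\ln q.\qedhere
$$
\end{proof}

As a first consequence, the clusters are concentrated.

\begin{lemma}\label{core}
For every $i$ we have $\int\|x-m_i\|_{\Gamma_i}^2\,d\mu_i(x)\le34\Lambda$.
\end{lemma}

\begin{proof}
On $U_i$ we have $e^\ell=e^{d_i}/p_i$. So Proposition \ref{weak} gives $\mu_i\{e^{d_i-d_f}\ge\tau\}\le e/\tau$, and
\begin{equation}\label{sqrt}
\int e^{(d_i-d_f)/2}\,d\mu_i\le\int_0^\infty\min\{1,e/u^2\}\,du=2\sqrt e<4\qquad(f\in\F).
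\end{equation}
Put $\xi=\Gamma_i^{-1/2}(x-m_i)$, so that $\|\xi\|=\|x-m_i\|_{\Gamma_i}$.

First take $f=\Nor(y,\I)$, for which $e^{-d_f(x)/2}\ge g(x-y)$. Integrating \eqref{sqrt} in $y$ against an optimal covering measure gives $\int e^{d_i/2}d\mu_i\le4M$. Since $d_i\ge\|\xi\|^2/2$, Jensen's inequality yields
$$
\int\|\xi\|^2d\mu_i\le4\ln(4M)\le6\ln(eM).
$$

Next take $f=\Nor(m_i\pm\Gamma_i^{1/2}\mathbf e_l,\Gamma_i)$, where $\mathbf e_l$ is a coordinate vector. Then $d_i-d_f=\pm\xi_l-1/2$, so
$$
1+\tfrac18\int\xi_l^2\,d\mu_i\le\int\cosh(\xi_l/2)\,d\mu_i\le4e^{1/4}.
$$
Summing over $l$ gives $\int\|\xi\|^2d\mu_i\le34N$.
\end{proof}

\subsection{Merging clusters}

In this subsection $\F=\G_\I$, and we write $K=K_{\G_\I}$. A {\em weighted set} is a finite family of points $m_i$ with weights $p_i=e^{-t_i}>0$. For a nonempty set $S$ of indices put $p_S=\sum_Sp_i$ and $m_S=\sum_Sp_im_i/p_S$.

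\begin{definition}
A weighted set is {\em irreducible} if for every nonempty $S$
\begin{equation}\label{irr}
\sum_{i\in S}p_i\big(t_i-\tfrac12\|m_i-m_S\|^2\big)\le\sh(p_S).
\end{equation}
\end{definition}

This property passes to subfamilies and is preserved when all weights are multiplied by a constant. It forces the points to be distinct.

Suppose that $m_i$ and $p_i$ are the means and masses of clusters. By the decomposition of variance, merging the clusters indexed by $S$ changes the cost by the right side of \eqref{irr} minus its left side. Moreover, every partition of a finite set arises from the singletons by merging. This proves the following.

\begin{observation}\label{reduce}
The means and masses of a finite optimal partition form an irreducible set. Conversely, if $(m_i,p_i)$ is irreducible, then the partition into singletons is optimal for the probability measure proportional to $\sum p_i\delta_{m_i}$.
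\end{observation}

Irreducibility can be expressed as a packing condition. We write $u_+=\max\{u,0\}$.

\begin{proposition}\label{crit}
A weighted set is irreducible if and only if
\begin{equation}\label{pack}
\sum_ie^{a-t_i}\big(t_i-a-\tfrac12\|m_i-y\|^2\big)_+\le1/e\quad\text{for all }y\in\R^N,\ a\in\R.
\end{equation}
In an irreducible set, $t_i-t_j\le\frac12\|m_i-m_j\|^2$ for all $i,j$.
\end{proposition}

\begin{proof}
The point $m_S$ minimizes $\sum_Sp_i\|m_i-y\|^2$, and $\sh(p)=\min_a(ap+e^{-a-1})$. So \eqref{irr} holds if and only if
$$
\sum_{i\in S}p_i\big(t_i-a-\tfrac12\|m_i-y\|^2\big)\le e^{-a-1}\quad\text{for all }y,a.
$$
Maximizing over $S$ gives \eqref{pack}. For $y=m_j$ and $a=t_j-1$ the $j$-th term of \eqref{pack} equals $1/e$. All other terms must then vanish, which gives the last assertion.
\end{proof}

\subsection{Random data sets}

Our lower bounds use a random sample from which some points are deleted. We have to control the number of points in all balls at once, with constants independent of $N$. For this we use a random projection, an idea familiar from margin bounds in learning theory \cite{AV}.

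Write $B_s(y):=B(y,\sqrt{2s})$. If $g*\rho\le1$, then $\rho(B_s(y))\le e^s$. For a Poisson process $X$ with finite intensity measure $\eta$, let $X(A)$ be the number of its points in $A$, counted with multiplicity. We use the Mecke formula \cite[Chapter 4]{LP}:
$$
\E\sum_{x\in X}\phi(x,X)=\int\E\,\phi(x,X+\delta_x)\,d\eta(x)\qquad(\phi\ge0).
$$

\begin{lemma}\label{sample}
There is an absolute integer $s_0$ with the following property. Let $\rho$ be a finite measure with $g*\rho\le1$, let $0<\theta\le1$, and let $X$ be a Poisson process with intensity $\theta\rho$. For integers $s\ge s_0$, call $B_s(y)$ {\em overfull} if
$$
X(B_s(y))>4\theta\rho(B_{s+1}(y))+s^6 .
$$
Then the expected number of points of $X$ which lie in some overfull ball is at most $\theta\rho(\R^N)/4$.
\end{lemma}

\begin{proof}
Fix $x_0$, and let $E_s$ be the event\footnote{It is the projection of a Borel set, hence measurable for the completed probability.} that some $y\in B_s(x_0)$ satisfies
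\begin{equation}\label{over}
X(B_s(y))+1>4\theta\rho(B_{s+1}(y))+s^6 .
\end{equation}
By the Mecke formula it suffices to show that $\Pr(E_s)\le e^{-s}$ for all $s$ above an absolute constant. We translate $x_0$ to $0$. All the balls $B_s(y)$ in question lie in $W=B_{4s}(0)$, and $\rho(W)\le e^{4s}$.

Let $n=s^4$, and let $\Pi$ be an $n\times N$ matrix of independent centered normal entries of variance $1/n$, independent of $X$. Call a vector $v$ {\em distorted} if
$$
\big|\,\|\Pi v\|^2-\|v\|^2\big|>\|v\|^2/(10s).
$$
The standard estimate $\Pr(|\chi^2_n/n-1|>u)\le2e^{-nu^2/8}$, $0<u<1$, shows that a fixed vector is distorted with probability at most $\delta=2e^{-s^2/800}$.

Let $\mathcal L$ be the set of points of $s^{-3}\Z^n$ of norm at most $s$. For large $s$ it has at most $(2s^4+1)^{s^4}\le e^{s^5}$ elements. For $w\in\mathcal L$ put
$$
A_w=\{x\in W:\ \|\Pi x-w\|^2\le2s+1\}.
$$

Fix a realization of $X$ in $E_s$ and a point $y$ satisfying \eqref{over}. By Markov's inequality, the following three statements fail with probabilities at most $2s/(s-1)^2$, $2\delta$ and $\delta e^{4s}$, respectively:
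\begin{itemize}
\item $\|\Pi y\|\le s-1$;
\item $x-y$ is distorted for at most half of the points $x$ of $X$ in $B_s(y)$;
\item the set of $x\in W$ for which $x-y$ is distorted has $\rho$-measure at most $1$.
\end{itemize}
So for large $s$ all three hold with probability at least $1/2$. In that case choose $w\in\mathcal L$ with $\|w-\Pi y\|\le\frac12s^{-3}\sqrt n=1/(2s)$. If $x-y$ is not distorted and $s$ is large, then
$$
\begin{array}{ll}
\|\Pi x-w\|\le\sqrt{2s+1/5}+\frac1{2s}\le\sqrt{2s+1}&\text{for }x\in B_s(y),\\[1ex]
\|\Pi x-w\|\ge\sqrt{2s+8/5}-\frac1{2s}>\sqrt{2s+1}&\text{for }x\notin B_{s+1}(y).
\end{array}
$$
Therefore $X(A_w)\ge X(B_s(y))/2$ and $\rho(A_w)\le\rho(B_{s+1}(y))+1$. With \eqref{over} this gives
\begin{equation}\label{Aw}
X(A_w)\ge2\theta\rho(A_w)+s^6/3.
\end{equation}

On the other hand, a Poisson variable $Y$ of mean $\lambda$ satisfies $\Pr(Y\ge2\lambda+b)\le e^{(e-3)\lambda-b}\le e^{-b}$. So for fixed $\Pi$, the probability that \eqref{Aw} holds for some $w\in\mathcal L$ is at most $e^{s^5-s^6/3}$. By Fubini's theorem, $\Pr(E_s)\le2e^{s^5-s^6/3}\le e^{-s}$ for large $s$.
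\end{proof}

After the points in overfull balls are deleted, the remaining set $X'$ and all its subsets satisfy
\begin{equation}\label{count}
X'(B_s(y))\le4\theta\rho(B_{s+1}(y))+s^6\quad\text{for all $y$ and all integers $s\ge s_0$.}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The number of clusters for Gaussian families}

\subsection{Upper bound}

\begin{theorem}\label{upper}
For every nonempty compact $V\subset\R^N$ and every Gaussian family $\F$ with smallest covariance $\I$,
$$
K_\F(V)\le C\,M(V)\min\{N,\ln(eM(V))\}.
$$
In particular, every optimal partition is finite.
\end{theorem}

\begin{proof}
We use the notation of Subsection \ref{opening}. Let $k\le\infty$ be the number of clusters and let $r^2=128\Lambda$. Let $G$ be the set of those $x\in V$ which satisfy \eqref{vor} and, for the index $i$ with $x\in U_i$, also $\|x-m_i\|_{\Gamma_i}\le r$. By Lemma \ref{core} and Markov's inequality, $\mu_i(G)\ge1/2$ for every $i$. Since $e^\ell\ge1/p_i$ on $U_i$,
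\begin{equation}\label{khalf}
\int_Ge^\ell\,d\mu\ge k/2.
\end{equation}

Fix $y$ and put $G_y=G\cap B(y,r)$. Take $x,x'\in G_y$, with $x'\in U_j$. As $\Gamma_j\succeq\I$, we have $\|x-x'\|_{\Gamma_j}\le2r$. Setting $b=\|x'-m_j\|_{\Gamma_j}\le r$, we obtain from \eqref{vor}
$$
\ell(x)-\ell(x')\le d_j(x)-d_j(x')\le\tfrac12\big((b+2r)^2-b^2\big)\le4r^2.
$$
Consequently, on $G_y$ the function $Z(x)=e^{\ell(x)}g(x-y)$ takes values in an interval $[\tau_0,\tau_0e^{5r^2}]$ with $\tau_0>0$. Proposition \ref{weak}, applied to $f=\Nor(y,\I)$, gives
$$
\int_Ge^{\ell(x)}g_r(x-y)\,d\mu(x)=\int_{G_y}Z\,d\mu
\le\tau_0\,\mu(G_y)+\int_{\tau_0}^{\tau_0e^{5r^2}}\frac e\tau\,d\tau\le e(1+5r^2).
$$
We integrate this in $y$ against the measure $\nu'$ of Lemma \ref{trunc}. Together with \eqref{khalf} this yields $k\le4eM(1+640\Lambda)$.
\end{proof}

\subsection{Lower bound}

To handle all covariances at once we use the dilation inequality of Lov\'asz and Simonovits \cite{LS}; see also \cite{Gu}. If $P$ is a log-concave probability measure on $\R^N$, for instance a possibly degenerate Gaussian measure, then for all $x$, $r>0$ and $t\ge1$,
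\begin{equation}\label{dil}
1-P(B(x,tr))\le\big(1-P(B(x,r))\big)^{(t+1)/2}.
\end{equation}

\begin{theorem}\label{lower}
Every nonempty compact $V\subset\R^N$ contains a finite set $X$ with $\card X\ge cM(V)$ and the following property. For every Gaussian family $\F$ with smallest covariance $\I$, the partition into singletons is the unique optimal partition of the uniform measure on $X$. In particular $K_\F(V)\ge cM(V)$.
\end{theorem}

\begin{proof}
Choose an absolute integer $s_1\ge s_0$ with $\sum_{s>s_1}s^6e^{1-s}\le1/32$. Put $r=\sqrt{2s_1}$ and $L=128r$, and fix an absolute $\theta>0$ with $48\theta\le1/32$ and $\theta e^{L^2/2}\le1/4$.

Let $\rho$ be the maximizer from Observation \ref{dual}, and take a Poisson process with intensity $\theta\rho$. Delete the points in overfull balls, and also every point which has another point within distance $L$. By the Mecke formula, the second rule removes on average at most $\theta M\cdot\theta e^{L^2/2}\le\theta M/4$ points. By Lemma \ref{sample}, there is thus a set $X\subset V$ of at least $\theta M/2$ points which satisfies \eqref{count} and has all mutual distances greater than $L$.

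For every $d\ge0$ the sum of $e^{1-s}$ over the integers $s\ge d-1$ is at most $12e^{-d}$. Hence, for every $y$,
\begin{equation}\label{tail}
\sum_{x\in X\setminus B(y,r)}g(x-y)\le\sum_{s>s_1}e^{1-s}X(B_s(y))
\le48\theta\,(g*\rho)(y)+\frac1{32}\le\frac1{16}.
\end{equation}

Now let $f=\Nor(m,\Gamma)$ with $\Gamma\succeq\I$. Then $e^{-d_f(x)}=\E\,g(x-Y)$, where $Y$ is Gaussian with mean $m$ and covariance $\Gamma-\I$. For $x\in X$ put
$$
a_x=\Pr(Y\in B(x,r)),\qquad b_x=\Pr(Y\in B(x,64r)).
$$
The larger balls are disjoint. So $\sum b_x\le1$, and there is $x_*\in X$ such that $b_x\le1/2$ for all $x\ne x_*$. For these $x$, inequality \eqref{dil} gives
$$
32a_x\le-\ln(1-b_x)\le2b_x .
$$
Splitting $\E\,g(x-Y)$ according to whether $Y\in B(x,r)$, and using \eqref{tail}, we get
$$
\sum_{x\in X\setminus\{x_*\}}e^{-d_f(x)}\le\sum_{x\ne x_*}a_x+\frac1{16}\le\frac18 .
$$

Let $S\subset X$ have $j\ge2$ elements. Apply the inequality of arithmetic and geometric means to $j-1$ of them different from $x_*$, and use $d_f\ge0$ for the remaining one. This gives
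$$
\prod_{x\in S}e^{-d_f(x)}\le\big(8(j-1)\big)^{-(j-1)}<j^{-j},
$$
because $j^j<ej(j-1)^{j-1}$ and $ej\le8^{j-1}$. Thus $\sum_Sd_f>j\ln j$ for every $f\in\F$.

A singleton $\{x\}$ is coded by $\Nor(x,\I)$ with $d_f(x)=0$. So the cost of the cell $S$ exceeds the total cost of its singletons by
$$
\frac1{\card X}\Big(\min_{f\in\F}\sum_{x\in S}d_f(x)-j\ln j\Big)>0.\qedhere
$$
\end{proof}

\begin{example}
The order of this bound cannot be improved. For a segment $V$ of length $L$, a multiple of the length measure shows that $M\ge\max\{1,L/\sqrt{2\pi}\}$. The net bound of \cite{TS} then gives $K(V)\le1+L/\sqrt{4\ln2}\le3M$.
\end{example}

\subsection{Fixed covariance}

For $\F=\G_\I$ we can find the leading constant. The main step is a local estimate.

\begin{lemma}\label{local}
If $(m_i,p_i)$ is irreducible, then for all $y\in\R^N$ and $r\ge0$,
$$
\sum_{i:\ \|m_i-y\|\le r}g(m_i-y)\le\frac{r^2+4}{e}.
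$$
\end{lemma}

\begin{proof}
We may assume that $y=0$ and that all the points lie in $B(0,r)$. Put
$$
z_i=t_i-\tfrac12\|m_i\|^2,\qquad F(a)=e^a\sum_ip_i(z_i-a)_+ .
$$
Then $\int_\R F(a)\,da=\sum p_ie^{z_i}=\sum g(m_i)$.

For $a$ with $F(a)>0$ let $S_a=\{i:z_i>a\}$. Denote by $c_a$ and $u_a>0$ the $p$-weighted averages over $S_a$ of $m_i$ and of $z_i-a$. Condition \eqref{irr} for $S_a$ reads
$$
a+u_a+\tfrac12\|c_a\|^2\le-\ln p_{S_a}.
$$
Since $F(a)=e^ap_{S_a}u_a$, it follows that
\begin{equation}\label{Fa}
eF(a)\le\exp\big(-(u_a-1-\ln u_a)-\tfrac12\|c_a\|^2\big)\le1 .
\end{equation}

By the last assertion of Proposition \ref{crit},
$$
z_i-z_j\le\|m_j\|^2-\langle m_i,m_j\rangle\le r^2-\langle m_i,m_j\rangle .
$$
Averaging over $i\in S_a$ and $j\in S_b$, we obtain
\begin{equation}\label{ab}
a-b\le r^2+\big(\tfrac12\|c_a\|^2-u_a\big)+\big(\tfrac12\|c_b\|^2+u_b\big).
\end{equation}

Suppose that $eF(a)$ and $eF(b)$ both exceed $e^{-\lambda}$, where $\lambda>0$. For $u>0$ we have $1+\ln u-2u\le-\ln2$ and $u-1-\ln u\ge u/2-\ln2$. Therefore \eqref{Fa} bounds the first bracket in \eqref{ab} by $\lambda-\ln2$, and the second by $2\lambda+2\ln2$. So the set $\{eF>e^{-\lambda}\}$ has diameter at most $r^2+3\lambda+\ln2$. Integrating over the level sets gives
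$$
\int_\R eF(a)\,da\le\int_0^\infty e^{-\lambda}(r^2+3\lambda+\ln2)\,d\lambda\le r^2+4.\qedhere
$$
\end{proof}

\begin{theorem}\label{convex}
For every nonempty compact convex $V\subset\R^N$,
$$
K(V)\le\frac2e\,M\big(\ln M+\ln(\ln M+4)+4\big).
$$
\end{theorem}

\begin{proof}
The means $m_1,\dots,m_k$ of an optimal partition lie in $V$. With their masses they form an irreducible set, by Observation \ref{reduce}. Let $\nu$ be optimal in \eqref{defM}, and put $L=\ln M$ and $r^2=2L+2\ln(L+4)$. Then
$$
g_r*\nu(m_i)\ge1-Me^{-r^2/2}=\frac{L+3}{L+4}.
$$
Summing over $i$ and applying Lemma \ref{local}, we get
$$
k\le\frac2e\,M\big(L+\ln(L+4)+2\big)\Big(1+\frac1{L+3}\Big).
$$
It remains to note that $L+\ln(L+4)+2\le2(L+3)$.
\end{proof}

\begin{remark}
The proof uses only irreducibility. The bound therefore holds for every finite partition which cannot be improved by merging a group of clusters, whether or not it is optimal. The same applies to the upper bound in the next theorem.
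\end{remark}

\subsection{Data of bounded radius}

\begin{theorem}\label{ball}
In every dimension,
$$
K(B(0,R))\le(R^2+4)\,e^{R^2/2-1}.
$$
If $R^2\ge40$ and $N\ge R^2e^{R^2/2}$, then also
$$
K(B(0,R))\ge(R^2-7)\,e^{R^2/2-1}.
$$
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{local} with $y=0$ and $r=R$, since $g(m_i)\ge e^{-R^2/2}$.

For the lower bound put $A=R^2/2\ge20$ and $T=2A-4$, and define the real number $n>0$ by $en+1=e^{A-1/A}$. For the integers $0\le i\le nT$ take mutually orthogonal vectors $m_i$ of length $R$, with $t_i=i/n$. Their number is at most $N$ and at least
$$
nT=(2A-4)\big(e^{-1/A}-e^{-A}\big)e^{A-1}\ge(2A-7)e^{A-1}.
$$
By Observation \ref{reduce} it suffices to prove that this weighted set is irreducible. For a nonempty $S$ put $q_i=p_i/p_S$ and $H_S=\sum_S\sh(q_i)$. Then \eqref{irr} becomes
\begin{equation}\label{goal}
H_S\le A\Big(1-\sum_{i\in S}q_i^2\Big).
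\end{equation}

We first bound the entropy. The function $\varphi(u)=u_+e^{-u}$ is unimodal, with integral $1$ and maximum $1/e$. For $a=\sum_Sq_it_i-1$ we therefore have
$$
e^{H_S-1}=e^ap_S=\sum_{i\in S}e^{a-t_i}(t_i-a)\le\sum_{i\in\Z}\varphi(i/n-a)\le n+1/e .
$$
This means that
\begin{equation}\label{ent}
H_S\le A-1/A\quad\text{for every nonempty }S.
\end{equation}
Let $\e=1-\max_Sq_i$. We distinguish three cases, and use $\sh(1-u)\le u$ in each.

\smallskip
a) $A\e\ge2\ln A+1$. Let $\beta$ be the sum of those $q_i$ which exceed $A^{-2}$. Applying \eqref{ent} to the remaining indices, we get
$$
H_S\le\beta(2\ln A+1)+(1-\beta)(A-1/A).
$$
Moreover $\sum q_i^2\le\beta(1-\e)+(1-\beta)A^{-2}$. So the right side of \eqref{goal} is at least $\beta A\e+(1-\beta)(A-1/A)$, and \eqref{goal} follows.

\smallskip
In the other two cases we use $\sum q_i^2\le(1-\e)^2+\e^2$. It reduces \eqref{goal} to $H_S\le\e(2A-2A\e)$.

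\smallskip
b) $1<A\e<2\ln A+1$. Apply \eqref{ent} to $S$ without its heaviest element. Since $A\ge5\ln A+3$, we get
$$
H_S\le\e(1+\ln(1/\e)+A)\le\e(1+\ln A+A)\le\e(2A-4\ln A-2)\le\e(2A-2A\e).
$$

c) $A\e\le1$. The largest $q_i$ is at least $1/2$, so every $q_i$ is at least $e^{-T}/2$. Hence
$$
H_S\le\e(1+T+\ln2)\le\e(2A-2)\le\e(2A-2A\e).\qedhere
$$
\end{proof}

\begin{remark}\label{sharp}
Since $M(B(0,R))\le e^{R^2/2}$, the balls in the second part of the theorem satisfy $K\ge\frac2e(1-7/R^2)M\ln M$. By Theorem \ref{convex}, their covering numbers tend to infinity with $R$. Thus the logarithm in Theorem \ref{upper} is necessary, and the constant $2/e$ in Theorem \ref{convex} is optimal.
\end{remark}

By Jung's theorem, a set of diameter $D$ lies in a ball of radius $D/\sqrt2$. The points constructed above have mutual distances $R\sqrt2$. So we also obtain the answer in terms of the diameter.

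\begin{corollary}
Let $D^2\ge80$. The largest number of clusters in an optimal $\G_\I$-clustering of data of diameter at most $D$, taken over all dimensions, lies between $(D^2/2-7)e^{D^2/4-1}$ and $(D^2/2+4)e^{D^2/4-1}$.
\end{corollary}

\subsection{Large convex bodies}

Finally we show that the factor $N$ in Theorem \ref{upper} is also attained.

\begin{theorem}\label{volume}
Let $V\subset\R^N$ be a compact convex set which contains a ball of radius $N^{3/2}$, and let $v=(2\pi)^{-N/2}\vol(V)$. Then $v\le M(V)\le2e^{\sqrt2}v$ and
$$
cNv\le K(V)\le CNv.
$$
\end{theorem}

\begin{proof}
The set $V+B(0,\sqrt{2N})$ lies in a homothetic copy of $V$ with ratio $1+\sqrt2/N$. So \eqref{volM} gives the estimate of $M(V)$, and Theorem \ref{upper} gives the upper bound. By Theorem \ref{lower}, in the lower bound we may assume that $N$ exceeds any given absolute constant.

Let $\rho$ be $(2\pi)^{-N/2}$ times the Lebesgue measure on $V$. Then $g*\rho\le1$, and the formula for the volume of a ball gives
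\begin{equation}\label{ballvol}
(2\pi)^{-N/2}\vol(B_s(y))\le(2es/N)^{N/2}.
\end{equation}
Put $T=\lfloor N/100\rfloor\ge s_0$ and $\theta=1/400$. Take $T$ independent Poisson processes with intensity $\theta\rho$. From each of them delete the points in its overfull balls. Delete also every point which has another point, of any of the processes, within distance $4\sqrt T$. By the Mecke formula and \eqref{ballvol}, the second rule removes an expected fraction at most
$$
T(16eT/N)^{N/2}\le T2^{-N/2}\le1/4 .
$$
We thus obtain sets $X_1,\dots,X_T\subset V$ with at least $\theta Tv/2$ points in total. Each of them satisfies \eqref{count}, and all mutual distances in their union exceed $4\sqrt T$. A ball $B_s(y)$ with $s<s_0$ contains at most one of these points. Hence
$$
X_l(B_s(y))\le4\theta\rho(B_{s+1}(y))+s^6+1\quad\text{for all integers }s\ge0.
$$

Give the points of $X_l$ the weight $e^{-l}$. By Observation \ref{reduce} and Proposition \ref{crit}, it remains to check that for all $y$ and $a$
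$$
F:=\sum_{l=1}^T\sum_{x\in X_l}e^{a-l}\big(l-a-\tfrac12\|x-y\|^2\big)_+\le1/e.
$$

If $a\ge-T$, only points with $\|x-y\|<2\sqrt T$ contribute. There is at most one such point, and its term is at most $\max_uue^{-u}=1/e$.

If $a<-T$, put $n=l+\lceil-a\rceil>T$. The term of $x\in X_l$ is at most $e^{1-n}$ times the number of integers $s\in[0,n]$ with $x\in B_s(y)$. Different $l$ give different $n$, so
$$
F\le\sum_{n>T}e^{1-n}\sum_{s=0}^n\big(4\theta\rho(B_{s+1}(y))+n^6+1\big).
$$
For $d\ge0$ the sum of $e^{1-n}$ over the integer pairs $n\ge s\ge d-1$ is at most $20e^{-d}$. Therefore
$$
F\le80\theta\,(g*\rho)(y)+\sum_{n>T}e^{1-n}(n+1)(n^6+1).
$$
The first term is at most $1/5$, and the second tends to zero as $N\to\infty$. Thus $F\le1/e$ for large $N$.
\end{proof}

For comparison, a maximal $\e$-separated set is an $\e$-covering, so by \eqref{ballvol} the net bound of \cite{TS} for such a body is at least $\big(N/(4e\ln2)\big)^{N/2}v$. Theorem \ref{volume} replaces this superexponential factor by one of order $N$, which is the true order of the worst case.

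\end{document}
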